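# Convolutional architectures are universal for their own symmetry groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a universal approximation theorem for arbitrary convolutional architectures. An architecture is any set of local layers on $\mathbb Z^\nu$, linear or nonlinear, fixed or trainable, possibly strided, used together with pointwise neural networks. We assume only that one layer is a linear filter whose support generates the lattice as a semigroup. We show that such an architecture approximates exactly those continuous maps of square-summable signals (vanishing at zero) that commute with its symmetries. In particular, a single fixed filter of this kind approximates all continuous translation-equivariant maps if and only if it has no lattice symmetry. Up to a change of basis, translation-equivariant architectures fall into exactly 13 expressivity classes in two dimensions and 73 in three. Images of diameter $R$ need only $O(R)$ spatial layers. We also prove versions of the theorem for mixing random fields and for continuum signals. In the plane, the continuum version classifies all architectures containing a smoothing filter, including the SE(2)-equivariant ones.

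## 1 Introduction

### 1.1 Motivation

If all layers of a network commute with a transformation of the domain, then so does every map the network can approximate. Symmetry is thus an obstruction to approximation, usually an intended one. The basic theoretical question about an architecture is whether it has any other obstruction.

Yarotsky [1] answered this question for three models. Convnets with freely trainable filters approximate exactly the continuous translation-equivariant maps. Convnets with downsampling have no symmetry and approximate all continuous functionals. The specially designed charge-conserving convnet approximates exactly the continuous SE(2)-equivariant maps. The three theorems have the same form, but their proofs depend on the details of the models. That paper ends by asking whether the last theorem extends to more general models.

For activation functions there is a general answer: every continuous function other than a polynomial is universal [2]. We look for an equally general answer for the spatial layers. The natural candidate is the following principle.

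> *An architecture approximates every continuous map that has the same symmetries as its layers.*

There are good reasons to doubt it. It fails for message passing on graphs and for convnets on a discrete torus. A network with one fixed filter, such as an average over neighbors, has no evident way to tell its neighbors apart. Nevertheless, we show that on infinite lattices the principle is true. In the continuous plane it is true up to one exception, which we describe exactly.

### 1.2 Related work

Following [1], universality of convnets has been proved for cyclic convolutions [3], group convolutions [4], and deep networks with small filters and few channels [5]. In these works the filter weights are chosen freely. Practical models often have fixed or constrained spatial layers, for example average pooling [6] or Sobel filters [7].

For general equivariant architectures, Stone–Weierstrass arguments give universality *relative to the inputs that the architecture separates* [8, 9]. They do not determine which inputs are separated. In many cases distinct orbits are not separated [10, 11, 12]. Our work consists mainly in solving this separation problem.

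We borrow several ideas.

- The congruence in Lemma 2.1 is the one behind Schur's multiplier theorem; see [13, Theorem 23.9] and, for torsion-free groups, [14]. It also underlies dilation lemmas in symbolic dynamics [15] and self-replication in Fredkin's parity automaton [16].
- The passage from endomorphisms to automorphisms in Lemma 2.2 is inclusion–exclusion in the manner of Lovász [17].
- The coordinate systems attached to a signal in Section 2.3 are frames in the sense of [18].
- Barycenters and trilateration, used in Section 4, were applied to finite point clouds in [19]. The function algebras of that section are related to Laplacian algebras [20].

### 1.3 Contribution of this paper

- In Section 2 we prove the principle for all lattice architectures containing a spanning filter, in every dimension (Theorem 2.1). We obtain the optimal order of depth. For digital images and rational filters, we show that any ReLU network computing an equivariant map can be simulated with additive polynomial overhead (Theorem 2.2). We then classify architectures and characterize universal filters (Corollaries 2.1 and 2.2).
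- In Section 3 we show that decay of the signal at infinity can be replaced by mixing (Theorem 3.1).
- In Section 4 we consider signals in $L^2(\mathbb R^\nu)$, as in [1]. We find the limit points of every planar architecture containing a smoothing filter. In all dimensions we prove the principle on a dense open set of signals (Theorem 4.1).

## 2 Lattice signals and general convnets

Throughout the paper, $\sigma:\mathbb R\to\mathbb R$ is a fixed continuous non-polynomial function. In this section $V=\ell^2(\mathbb Z^\nu,\mathbb R^{d_V})$ and $U=\ell^2(\mathbb Z^\nu,\mathbb R^{d_U})$. Shifts are denoted by $\theta_vu(x)=u(x+v)$.

### 2.1 Architectures and their symmetry groups

**Definition 2.1.** A **layer** is a map $F$ from signals $u:\mathbb Z^\nu\to\mathbb R^m$ to signals $\mathbb Z^\nu\to\mathbb R$ such that:

1. $F(u)(x)$ is a continuous function of the values of $u$ within a bounded distance of $x$;
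2. $F$ commutes with the shifts by $n\mathbb Z^\nu$ for some $n\ge1$, called a *period* of $F$.

An **architecture** is any set $\mathcal L$ of layers. An **$\mathcal L$-network** $\widehat f$ computes a finite sequence of scalar channels, starting with the components of the input $\Phi$. Each new channel has one of the forms
$$F(u_1,\dots,u_m)\ \ (F\in\mathcal L),\qquad c_0+\sum_i c_iu_i,\qquad \sigma(u_1),$$
where the $u_i$ are earlier channels. Some $d_U$ channels form the output.

The *spatial depth* of a network is the largest number of layers from $\mathcal L$ along a path of the computation. Its *size* is the number of coefficients plus the number of layer applications.

A trainable layer contributes one element of $\mathcal L$ for each output channel and each value of its weights. A block that downsamples and then upsamples is a layer with period greater than one. A steerable or group-convolutional block with scalar inputs and outputs is a layer, whatever its internal features are.

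A *filter* is a layer $K=\sum_s k(s)\theta_s$ with finitely many nonzero real weights. We call it **spanning** if every point of $\mathbb Z^\nu$ is a sum of elements of its support $S$. The weights may have any signs.

The **symmetry group** $\Gamma$ of $\mathcal L$ consists of the affine bijections $\gamma$ of $\mathbb Z^\nu$ such that $F(u\circ\gamma)=F(u)\circ\gamma$ for all $F\in\mathcal L$ and all $u$. A map $f$ is $\Gamma$-*equivariant* if $f(\Phi\circ\gamma)=f(\Phi)\circ\gamma$ for all $\gamma\in\Gamma$. We say that the pairs $(\Phi\circ\gamma,x)$ and $(\Phi,\gamma x)$ lie in the same $\Gamma$-orbit.

From now on $\mathcal L$ contains a spanning filter $K$. Put
$$G=\{g\in \mathrm{GL}_\nu(\mathbb Z):gS=S\},\qquad \overline\Gamma=\mathbb Z^\nu\rtimes G .$$
The group $G$ is finite, and $\Gamma\subset\overline\Gamma$. We fix a $G$-invariant norm $|\cdot|$ and let $B_R$ be the set of lattice points of norm at most $R$. The letter $C$ denotes constants that depend only on $\mathcal L$ and may change from line to line.

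The next definition follows [1]. Let $P_\Lambda$ be multiplication by the indicator of $B_\Lambda$. By locality, $P_\Lambda\widehat f$ is a finite computation.

**Definition 2.2.** A map $f:V\to U$ is a **limit point of $\mathcal L$-networks** if for every compact $\mathcal K\subset V$ and all $\epsilon,\Lambda_0>0$ there are a network $\widehat f$ and $\Lambda\ge\Lambda_0$ with
$$\sup_{\Phi\in\mathcal K}\|P_\Lambda\widehat f(\Phi)-f(\Phi)\|<\epsilon .$$

A *generalized network* may also form channels $\psi(u_1,\dots,u_m)$ with any continuous $\psi$. By [2], such a $\psi$ is approximated on compact sets by one-hidden-layer networks with activation $\sigma$. Since layers are local and continuous, every generalized network is approximated by ordinary networks of the same spatial depth. The approximation is uniform for $\Phi$ in a compact set and $x$ in a bounded set. We may therefore work with generalized networks.

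We use the Stone–Weierstrass theorem in the following form. A unital algebra of continuous real functions on a compact space approximates every continuous function that takes equal values at any two points not separated by the algebra.

### 2.2 What a single filter can compute

In this subsection we use only the layer $K$. We show that it can perform symmetrization over $G$. The network creates $|G|$ distant copies of its input, processes each copy in its own orientation, and brings the results back.

Let $K_m=\sum_s k(s)\theta_{ms}$ be the dilated filter. We call a signal *binary* if all its components take values in $\{0,1\}$.

**Lemma 2.1.** *There is an integer $N\ge1$ with the following property. For every $m\ge1$ coprime to $N$ and every finite $A\subset\mathbb R$, a generalized network of spatial depth at most $m$ computes $K_mu$ for all $u:\mathbb Z^\nu\to A$.*

*Proof.* Let $\Sigma$ be the finite set of sums $\sum_{s\in S'}k(s)$ with $S'\subset S$. Let $\mathcal O\subset\mathbb R$ be the unital ring generated by the weights and by the inverses of the nonzero differences of elements of $\Sigma$.

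This ring is finitely generated, so by the Nullstellensatz it has a homomorphism to a number field. Choose $N$ so that the images of the generators become algebraic integers after multiplication by $N$. If a prime $p$ is invertible in $\mathcal O$, then $N^j/p$ is an algebraic integer for some $j$, and so $p\mid N$.

Let $p\nmid N$ be prime and let $u$ be binary. The multinomial theorem gives
$$(K_m)^pu(x)\equiv\sum_s k(s)^p\,u(x+pms)\equiv\big(K_{pm}u(x)\big)^p\pmod{p\mathcal O}.\tag{2.1}$$
Suppose two pairs $(u,x)$ give the same left-hand side. Let $a,a'\in\Sigma$ be the corresponding values of $K_{pm}u(x)$. Then $(a-a')^p\in p\mathcal O$. If $a\ne a'$, then $a-a'$ is invertible, and hence so is $p$, a contradiction. Therefore
$$K_{pm}u=\psi\big((K_m)^pu\big)$$
for a function $\psi$ on a finite set. We extend $\psi$ continuously to $\mathbb R$.

Now use induction on the number of prime factors, starting from $K_1=K$. If the lemma holds for $m$, then $p$ successive networks compute $(K_m)^pu$, because all intermediate values lie in finite sets. This gives $K_{pm}$ on binary signals at depth $pm$. For $A$-valued $u$, apply this to each indicator in $u=\sum_{a\in A}a\,\mathbf 1[u=a]$. ∎

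**Lemma 2.2.** *There are nonzero numbers $c_v(g)$, for $v\in\mathbb Z^\nu$ and $g\in G$, that depend on $v$ only modulo $N\mathbb Z^\nu$ and equal $1$ for $v\in N\mathbb Z^\nu$, such that the filters*
$$T_v=\sum_{g\in G}c_v(g)\,\theta_{gv}$$
*have the following property. For every $R\ge\max(1,|v|)$, the weights of $T_v$ agree on $B_R$ with those of a linear combination of at most $C$ products $K_{m_1}\cdots K_{m_r}$. The coefficients of the combination are bounded by $C$, and*
$$r\le C,\qquad 1\le m_i\le CR,\qquad m_i\equiv1\pmod N .$$

*Proof.* Let $\mathcal E$ be the finite set of endomorphisms $L$ of $\mathbb Z^\nu$ with $LS\subset S$. An injective $L\in\mathcal E$ permutes $S$, so the injective elements form the group $G$.

For each residue class of $v$, fix a list $s_1,\dots,s_r$ of elements of $S$ that contains every element and satisfies $\sum s_i\equiv v$ modulo $N\mathbb Z^\nu$. For the zero class, list each element exactly $N$ times. Put $c(L)=\prod_i k(Ls_i)\neq0$.

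**1. Selecting endomorphisms.** Let $\mathcal N=\{a\in\mathbb Z^r:\sum a_is_i=0\}$, so that $\mathbb Z^r/\mathcal N\cong\mathbb Z^\nu$. Since $-\sum s_i$ is a sum of elements of $S$, the lattice $\mathcal N$ contains a vector with positive entries.

For $s'\in S^r$, consider the map $a\mapsto\sum a_is_i'$ on $\mathcal N$. It is zero exactly when $s_i'=Ls_i$ for all $i$, with a necessarily unique $L\in\mathcal E$. Otherwise its kernel has smaller rank than $\mathcal N$. An open cone is not covered by finitely many proper subspaces. We can therefore fix $a\in\mathcal N$ with positive entries lying outside all these smaller kernels.

Let $v'\equiv v$ and $|v'|\le CR$. Choose integers $b_i\equiv1\pmod N$ with $\sum b_is_i=v'$ and $|b_i|\le CR$. For an integer $q$, put $m_i=b_i+Nqa_i$. Then
$$K_{m_1}\cdots K_{m_r}=\sum_{s'\in S^r}\Big(\prod_ik(s_i')\Big)\,\theta_{\sum b_is_i'+Nq\sum a_is_i'} .$$
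If $s_i'=Ls_i$ for all $i$, the shift is $Lv'$. For a sufficiently large $q\le CR$, all $m_i$ are positive and all other shifts lie outside $B_R$. So the product agrees on $B_R$ with
$$D_{v'}=\sum_{L\in\mathcal E}c(L)\,\theta_{Lv'} .$$

**2. Removing the non-injective ones.** Let $L_1,\dots,L_l$ be the non-injective elements of $\mathcal E$. Choose successively $z_j\in N\mathbb Z^\nu\cap\ker L_j$ with
$$2R+\sum_{i<j}|z_i|<|z_j|\le CR .$$
For $J\subset\{1,\dots,l\}$ write $z_J=\sum_{j\in J}z_j$, and consider $\sum_J(-1)^{|J|}D_{v+z_J}$.

The terms with $L=L_j$ cancel in pairs. The terms with $L\in G$ and $J\ne\emptyset$ are shifts of norm greater than $R$. What remains is $\sum_g c(g)\theta_{gv}$, and we set $c_v=c|_G$. For the zero class, $c(g)=\prod_sk(s)^N$ does not depend on $g$, and we divide by this number. ∎

Let $\gamma_{x,g}(v)=x+gv$. We call $u_{x,g}=u\circ\gamma_{x,g}$ the *view* of $u$ from the site $x$ in the orientation $g$.

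**Lemma 2.3.** *Let $R\ge1$. Let $\phi$ be any real function of binary $d$-channel signals supported in $B_{2R}$, with $\phi(0)=0$. There is a generalized network of spatial depth at most $CR$ whose output, for every binary $u$ supported in $B_R$, equals*
$$\sum_{g\in G}\phi(u_{x,g})\tag{2.2}$$
*at all $x\in B_R$ and vanishes outside $B_{CR}$.*

*Proof.* Take a multiple $w\in N\mathbb Z^\nu$ of a fixed vector with trivial stabilizer in $G$, so that $|w|\le CR$ and $|gw-g'w|>6R$ for $g\ne g'$.

Let $v\in B_{2R}$. The $g$-th term of $T_{w+v}u$ is supported in $B_{3R}-gw$, and these balls are disjoint. Define $e_v=\mathbf 1[T_{w+v}u\ne0]$ channel by channel. Then
$$e_v(x-gw)=u(x+gv),\qquad x\in B_R .$$
So the whole view $u_{x,g}$ is stored in the channels at the single site $x-gw$. Apply $\phi$ pointwise to obtain the channel $a=\phi\big((e_v)_{v\in B_{2R}}\big)$. Then $T_{-w}a(x)=\sum_ga(x-gw)$ equals (2.2).

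It remains to replace the filters $T$ by those of Lemma 2.2. First replace each $T_{w+v}$ by a filter that agrees with it on $B_{|w|+2R}$. This does not change $a$ on $B_{|w|+R}$. Since $\phi(0)=0$, the new $a$ vanishes outside a ball $B_{R_1}$ with $|w|\le R_1\le CR$. Next replace $T_{-w}$ by a filter that agrees with it on $B_{R_1+R}$. This does not change the output on $B_R$.

All channels take values in finite sets. Hence Lemma 2.1 applies, and the pointwise functions can be taken continuous. The bounds on depth and support follow from Lemma 2.2. ∎

### 2.3 Probing the remaining layers

Lemma 2.3 gives maps that are equivariant under the large group $\overline\Gamma$. To reach $\Gamma$, the network writes test patterns in each of the $|G|$ orientations and applies the layers of $\mathcal L$ to them. The responses identify each orientation up to $\Gamma$.

**Proposition 2.1.** *Suppose the layers of $\mathcal L$ have a common period. Let $h(\Phi,x)$ be a real function of a finitely supported binary signal and a site. Assume that $h$ is constant on $\Gamma$-orbits and that $h(0,\cdot)=0$. Then for every $R\ge1$ a generalized network of spatial depth at most $CR$ computes $h(\Phi,x)$ for all binary $\Phi$ supported in $B_R$ and all $x\in B_R$.*

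*Proof.* **1. Probes.** For $\gamma\in\overline\Gamma$ put $F^\gamma(u)=F(u\circ\gamma^{-1})\circ\gamma$. We have $F^{\alpha\gamma}=(F^\alpha)^\gamma$. So $F^\gamma=F^{\gamma'}$ for all $F\in\mathcal L$ exactly when $\Gamma\gamma=\Gamma\gamma'$.

Because of the common period, there are only finitely many such cosets. We can therefore fix finitely many layers $F_i\in\mathcal L$, finitely supported signals $\tau_i$ and sites $z_i$ such that the *responses*
$$F_i^\gamma(\tau_i)(z_i)\tag{2.3}$$
determine $\Gamma\gamma$. Each response has finitely many possible values. Fix $\rho$ so that $B_\rho$ contains all $z_i$, the supports of all $\tau_i$, and the receptive fields of all $F_i^\gamma$ at $z_i$. These choices depend only on $\mathcal L$.

**2. Writing the probes.** For a nonzero finitely supported signal $u$, let $\ell(u)$ be the lexicographically first point of its support. Choose a lattice vector $w$ with $|w|\le CR$ and $|gw-g'w|>2R+2\rho$ for $g\ne g'$.

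For $\Phi\ne0$ and $g\in G$, there is a unique $\gamma_g\in\overline\Gamma$ with linear part $g$ and $\ell(\Phi\circ\gamma_g)=w$. For every $x$ it is given by
$$\gamma_g(v)=\gamma_{x,g}(v+j),\qquad j=\ell(\Phi_{x,g})-w .\tag{2.4}$$
Since $\gamma_g(0)\in B_R-gw$, the sets $\gamma_gB_\rho$ are disjoint. They lie in $B_{R_2}$, where $R_2=R+|w|+\rho$.

For $\tau$ supported in $B_\rho$, put $E_\tau=\sum_g\tau\circ\gamma_g^{-1}$, and put $E_\tau=0$ if $\Phi=0$. By (2.4),
$$E_\tau(x)=\sum_g\tau\big(w-\ell(\Phi_{x,g})\big).$$
This has the form (2.2). Lemma 2.3 yields channels $\widetilde E_\tau$ that equal $E_\tau$ on $B_{R_2}$ and vanish outside a ball $B_{R_3}$ with $R_2\le R_3\le CR$.

**3. Recording the responses.** On $\gamma_gB_\rho$ we have $\widetilde E_{\tau_i}=\tau_i\circ\gamma_g^{-1}$. Hence $F_i(\widetilde E_{\tau_i})(\gamma_gz_i)$ is the response (2.3) for $\gamma=\gamma_g$. For each $i$ and each possible response $\kappa$, form the binary channel
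$$b_{i,\kappa}=\mathbf 1\big[F_i(\widetilde E_{\tau_i})=\kappa\big]\cdot\mathbf 1\big[\widetilde E_{\mathbf 1_{B_\rho}}\ne0\big].$$
It is supported in $B_{R_3}$. By locality and periodicity, the arguments of the indicators take finitely many values. So the indicators can be realized by continuous functions.

**4. Decoding.** Let $u=(\Phi,b)$. A single view $u_{x,g}$ determines the vector $j$ in (2.4), and then the values $b(\gamma_gz_i)=b_{x,g}(z_i+j)$. These give the coset $\Gamma\gamma_g$ and, by (2.4), the coset $\Gamma\gamma_{x,g}$.

Let $\beta$ be a representative of the latter coset, fixed in advance. Then $\gamma_{x,g}=\alpha\beta$ with $\alpha\in\Gamma$, and the view determines the pair
$$(\Phi_{x,g}\circ\beta^{-1},\ \beta(0))=(\Phi\circ\alpha,\ \alpha^{-1}x).\tag{2.5}$$
This pair lies in the $\Gamma$-orbit of $(\Phi,x)$. Thus there is a function $\phi$ with $h(\Phi,x)=\phi(u_{x,g})$ for every $g$. We set $\phi=0$ on patterns whose $\Phi$-part is zero or for which the decoding fails. Now apply Lemma 2.3 with radius $R_3$ and divide by $|G|$. ∎

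### 2.4 The main result

**Theorem 2.1.** *Let $\mathcal L$ be any architecture on $\mathbb Z^\nu$ that contains a spanning filter, and let $\Gamma$ be its symmetry group. A map $f:V\to U$ with $f(0)=0$ is a limit point of $\mathcal L$-networks if and only if it is continuous and $\Gamma$-equivariant. If the layers have a common period, the assumption $f(0)=0$ can be dropped.*

*Proof.* **Necessity** *(a limit point is continuous and equivariant).* The maps $P_\Lambda\widehat f$ are continuous. So $f$ is continuous on every compact set, in particular on a convergent sequence together with its limit.

Every network commutes with $\Gamma$. Apply Definition 2.2 with $\mathcal K=\{\Phi,\Phi\circ\gamma\}$ and $\Lambda_0\ge\max(|x|,|\gamma x|)$. Letting $\epsilon\to0$ gives $f(\Phi\circ\gamma)(x)=f(\Phi)(\gamma x)$.

This argument does not use $f(0)=0$. If there is a common period, equivariance makes $f(0)$ a periodic element of $\ell^2$, so $f(0)=0$.

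**Sufficiency** *(a continuous equivariant map is a limit point).* We first show that generalized networks separate any pairs $(\Phi,x)$ and $(\Psi,y)$ that lie in different $\Gamma$-orbits, provided $\Phi\ne0$.

Exactly $|G|$ elements $\gamma\in\overline\Gamma$ send $x$ to $y$. For each of them, either $\Psi\circ\gamma\neq\Phi$, or some layer does not commute with $\gamma$. Let $\mathcal L'$ consist of $K$ and one such layer for each $\gamma$ of the second kind. This finite architecture has a common period. The two pairs lie in different orbits of its symmetry group $\Gamma'$.

Apply to both signals the continuous pointwise map $a\mapsto a\,(1-\delta/|a|)_+$. The results are finitely supported. For small $\delta$ the first is still nonzero, and the finitely many inequalities $\Psi\circ\gamma\ne\Phi$ persist. A second continuous pointwise map encodes the finitely many values that now occur by distinct binary vectors, with $0\mapsto0$.

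Apply Proposition 2.1 to $\mathcal L'$, with $R$ large and with $h$ the indicator of the $\Gamma'$-orbit of the first encoded pair. The resulting network equals $1$ at $(\Phi,x)$ and $0$ at $(\Psi,y)$.

Now let $\mathcal K,\epsilon,\Lambda_0$ be given. Since $f(\mathcal K)$ is compact, there is $\Lambda\ge\Lambda_0$ with $\|f(\Phi)-P_\Lambda f(\Phi)\|<\epsilon/2$ on $\mathcal K$. The scalar outputs of generalized networks form a unital algebra of continuous functions on $\mathcal K\times B_\Lambda$. If two pairs are not separated by this algebra, then either they lie in one $\Gamma$-orbit or both signals are zero. In both cases the continuous function $(\Phi,x)\mapsto f(\Phi)(x)$ has the same value at them. The Stone–Weierstrass theorem completes the proof. ∎

The spanning filter need not literally belong to $\mathcal L$. It can be the derivative, in one input channel, of a period-one layer $F$ that is differentiable at a constant input. Such a derivative is a locally uniform limit of difference quotients of $F$, which are networks. So adjoining it changes neither $\Gamma$ nor the limit points.

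### 2.5 Depth and size

**Theorem 2.2.** *Suppose that $\mathcal L$ contains a spanning filter and that its layers have a common period. There is a constant $C$ such that the following holds for all $R\ge1$.*

1. *Let $f:V\to U$ be continuous and $\Gamma$-equivariant, and let $\mathcal K$ be a compact set of signals supported in $B_R$. Then networks of spatial depth at most $CR$ approximate $f(\Phi)(x)$ uniformly on $\mathcal K\times B_R$, with any accuracy.*
2. *Let $\sigma$ be the ReLU, and let the spanning filter have rational weights. Let $f$ be a $\Gamma$-equivariant map from finitely supported binary signals to binary signals, with $f(0)=0$. Suppose that an ordinary ReLU network with $W$ weights and no imposed symmetry computes $f(\Phi)|_{B_R}$ for all binary $\Phi$ supported in $B_R$. Then an $\mathcal L$-network of size at most $W+C(d_Vd_UR)^C$ does so too.*

If the receptive fields of the layers are uniformly bounded, the order $R$ in part 1 is optimal, because $f(\Phi)(0)$ can depend on a site at distance comparable to $R$.

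*Proof.* For part 1, generalized networks of spatial depth at most $CR$ form an algebra. By pointwise encoding and Proposition 2.1, this algebra separates pairs in $\mathcal K\times B_R$ from different orbits, unless both signals are zero. We conclude as in Theorem 2.1.

For part 2 we bound the size of the construction in Proposition 2.1. Rescale $K$ so that its weights are integers. ReLU networks emulate Boolean circuits with linear overhead, and they extract the digits of an $n$-digit binary integer with $O(n)$ weights. They also compute the indicator of one point of any finite subset of $\mathbb R$ with $O(1)$ weights.

Let $s(m)$ be the size needed to compute $K_m$ on binary signals. In computing $(K_m)^pu$, all intermediate values are integers with $O(p)$ digits. At each step we add a constant to make them nonnegative, split them into digits, apply $K_m$ to each digit, and recombine, subtracting the contribution of the constant. By the proof of Lemma 2.1, $K_{pm}u$ depends only on the final residue modulo $p$. Hence
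$$s(pm)\le Cp^2s(m)+p^C,$$
and by induction $s(m)$ is bounded by a fixed power of $m$.

If $\phi$ is binary-valued, the products of Lemma 2.2 are applied only to binary channels, and their intermediate values are bounded integers. So Lemma 2.3 costs a polynomial in $R$ and the number of channels, plus one pointwise network for $\phi$.

In step 2 of Proposition 2.1, linearity reduces us to the case where $\tau$ is the indicator of a point. Then $\phi$ is a Boolean circuit of polynomial size. Step 3 has bounded size.

In step 4, a circuit of polynomial size computes the pair (2.5). It then searches the $O(R^\nu)$ elements of $\Gamma$ that move the site into $B_R$ for one that also moves the support into $B_R$. For $x\in B_R$ such an element exists, namely $\alpha$. We feed the resulting image to a single copy of the given network and select its output at the resulting site. ∎

These networks read only the sites in $B_{CR}$. So Theorem 2.2 also applies to finite images that are zero-padded by a constant factor.

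### 2.6 Classification and examples

**Corollary 2.1.** *Consider architectures of period one that contain a spanning filter. Their sets of limit points correspond bijectively to the finite subgroups $H\subset\mathrm{GL}_\nu(\mathbb Z)$, through $\Gamma=\mathbb Z^\nu\rtimes H$. Up to a change of lattice basis, there are $2$, $13$ and $73$ such sets for $\nu=1,2,3$, respectively.*

*Proof.* By Theorem 2.1, $H$ determines the limit points. Conversely, given $H$, consider all $H$-invariant filters. They include spanning filters, and they are continuous equivariant maps. A matrix $g$ that preserves all of them satisfies $gv\in Hv$ for every $v$. Since $\mathbb Z^\nu$ is not a finite union of subgroups of lower rank, $g\in H$. So every $H$ occurs, and $H$ can be recovered from the limit points. The three numbers are the numbers of arithmetic crystal classes [21]. ∎

**Corollary 2.2.** *A set of fixed filters, used with pointwise networks, approximates all continuous translation-equivariant maps $V\to U$ if and only if both of the following hold:*

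1. *the supports together generate $\mathbb Z^\nu$ as a semigroup;*
2. *no matrix $g\ne1$ in $\mathrm{GL}_\nu(\mathbb Z)$ preserves all the filters.*

*Proof.* If condition 1 fails, some site has no influence on the output at the origin of any network. If it holds, a generic linear combination of finitely many of the filters is spanning. Adjoining this combination changes neither the computable maps nor $\Gamma$. Now apply Corollary 2.1. ∎

For example, the two $3\times3$ Sobel filters approximate all continuous translation-equivariant maps. The five-point Laplacian alone approximates all continuous maps that are equivariant under the symmetries of the square grid, and so does $3\times3$ average pooling alone.

Freely trainable filters give $\Gamma=\mathbb Z^\nu$. Adding the subsampling layers $u\mapsto u\,\mathbf 1_{2^j\mathbb Z^\nu}$ for all $j$ makes $\Gamma$ trivial. These two cases are the lattice counterparts of Theorems 3.1 and 3.2 of [1].

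Two examples show the role of the hypotheses.

*A filter is needed.* Let $\mathcal L$ consist of $3\times3$ max-pooling, and let $\Phi$ be the unit impulse at the origin. Every channel is then a function of $\|x\|_\infty$. So the sites $(1,0)$ and $(1,1)$ are never separated, although no symmetry fixing $\Phi$ relates them.

*The principle fails for periodic signals.* Let $\mathcal L$ consist of the five-point Laplacian, and consider the signals $(-1)^{x_1}$ and $(-1)^{\lfloor x_1/2\rfloor+\lfloor x_2/2\rfloor}$. In both, every site has two equal and two opposite neighbors. So each channel is the same function of the pixel value for both signals, although they are not congruent.

## 3 Stationary random signals

The construction of Section 2 uses the empty space around the signal. We now show that mixing can take its place.

Let $\Phi$ be a stationary random element of $\Omega=(\mathbb R^{d_V})^{\mathbb Z^\nu}$. For a random variable $a=a(\Phi)$ write $\theta_va=a(\theta_v\Phi)$. The field is *3-fold mixing* if, for all bounded $a,b,c$,
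$$\mathbb E[\theta_xa\cdot\theta_yb\cdot\theta_zc]\to\mathbb Ea\,\mathbb Eb\,\mathbb Ec$$
as the pairwise distances between $x,y,z$ tend to infinity. Examples are i.i.d. fields and all their measurable translation-equivariant images. We assume no other symmetry of the distribution.

**Theorem 3.1.** *Let $\mathcal L$ have period one and contain a spanning filter. Let $\Phi$ be stationary and 3-fold mixing. Then for every Borel $\Gamma$-equivariant map $f:\Omega\to\mathbb R^{\mathbb Z^\nu}$ there are networks $\widehat f_n$ such that $\widehat f_n(\Phi)(x)\to f(\Phi)(x)$ in probability for every $x$.*

*Proof.* By stationarity it suffices to consider $x=0$. We may assume that $\Phi(0)$ is not almost surely constant.

Let $\mathcal M$ be the closure in probability of the variables $\widehat f(\Phi)(0)$. It is closed under continuous functions of finitely many of its elements. It therefore consists of all variables measurable with respect to a $\sigma$-algebra $\mathcal F$. It is also closed under the layers, where a variable $a$ is identified with the field $x\mapsto\theta_xa$. Note that $\mathcal M\cap L^2$ is weakly closed.

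**1. The filters $T_v$.** Let $A\in\mathcal F$ and $u=\mathbf 1_A-\mathbb P(A)$. By Lemma 2.1, the combinations in Lemma 2.2 send $u$ into $\mathcal M$. They differ from $T_v$ by boundedly many shifts that lie outside $B_R$ and have bounded coefficients. By mixing, these extra terms tend weakly to zero as $R\to\infty$. So $T_vu\in\mathcal M$. By linearity and approximation, $T_v$ preserves $\mathcal M\cap L^\infty$.

**2. Products.** Let $\mathcal B$ be the space of tuples $a=(a_g)_{g\in G}$ of bounded mean-zero variables such that
$$\Sigma_za:=\sum_g\theta_{gz}a_g\in\mathcal M\qquad\text{for all }z\in N\mathbb Z^\nu .$$
This space is closed under uniform limits and under the maps $a\mapsto a^z=(\theta_{gz}a_g)_g$, $z\in N\mathbb Z^\nu$. By step 1 it contains the tuples $(c_v(g)\theta_{gv}u)_g$.

We take products and expectations of tuples componentwise. We claim that $\mathcal B$ is closed under the operation $a\diamond b=ab-\mathbb E(ab)$. For $w,z\in N\mathbb Z^\nu$, the space $\mathcal M$ contains
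$$T_{-w}\big(\Sigma_{w+z}a\cdot\Sigma_{w+z}b\big)=\sum_{g,g',h\in G}\theta_{(g-h)w+gz}\,a_g\cdot\theta_{(g'-h)w+g'z}\,b_{g'} .$$
Let $w\to\infty$ along the multiples of a vector with trivial stabilizer in $G$. By 3-fold mixing, the terms with $g\ne g'$ tend weakly to zero. The terms with $g=g'\ne h$ tend weakly to constants. The remaining terms sum to $\Sigma_z(ab)$. This proves the claim.

**3. Symmetrization over $G$.** Let $\mathcal C\subset\mathbb R^G$ be the unital algebra of deterministic tuples $t$ with $t\mathcal B\subset\mathcal B$. For $a,b,e\in\mathcal B$ we have
$$(a^z\diamond b^z)\diamond e-a^z\diamond(b^z\diamond e)=\mathbb E(b^ze)\,a^z-\mathbb E(ab)\,e .$$
As $z\to\infty$, the first term on the right tends to zero uniformly. Hence $\mathbb E(ab)\in\mathcal C$, and $\mathcal B+\mathcal C$ is an algebra.

Some $A\in\mathcal F$ has probability different from $0,\frac12,1$. Otherwise $\mathcal F$ would have exactly two atoms. For the centered indicator $u$ of an atom we would then have $T_wu=\lambda_wu$. As $w\to\infty$ as in step 2, mixing gives both $\lambda_w\to0$ and $\|T_wu\|_2^2\to|G|\,\|u\|_2^2$, a contradiction.

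For such an $A$, the variable $u=\mathbf 1_A-\mathbb P(A)$ has nonzero second and third moments. Taking these moments of the tuple $(c_v(g)\theta_{gv}u)_g$ gives $c_v^2,c_v^3\in\mathcal C$. A unital subalgebra of $\mathbb R^G$ contains the inverse of each of its nowhere zero elements, so $c_v^{-1}\in\mathcal C$.

Therefore $\mathcal B+\mathcal C$ contains $(\theta_{gv}\mathbf 1_{A'})_g$ for all $v$ and all $A'\in\mathcal F$. Taking products and summing over $g$, we get $\sum_g\mathbf 1_Y(\Phi\circ g)\in\mathcal M$ for every product cylinder set $Y$. By the $\pi$–$\lambda$ theorem the same holds for every Borel $Y$. Thus $\mathcal M$ contains every $G$-invariant Borel function of $\Phi$.

**4. Almost surely no $\gamma\ne1$ in $\overline\Gamma$ fixes $\Phi$.** Having a given nonzero period is a shift-invariant event, so its probability is $0$ or $1$. Probability $1$ would contradict mixing.

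If $\gamma$ has linear part $g\ne1$, choose $v$ with $gv\ne v$, and conjugate $\gamma$ by the shifts through $qv$, $q\in\mathbb Z$. These conjugates fix $\Phi$ with equal probability. The corresponding events are almost surely disjoint, since any two of them together give a nonzero period. So they have probability zero.

**5. Probing.** Take the probes and the radius $\rho$ from the proof of Proposition 2.1. As the period is one, we may take all $z_i=0$.

Only finitely many $\gamma\ne1$ in $\overline\Gamma$ satisfy $\gamma B_\rho\cap B_\rho\ne\emptyset$. By step 4, almost every signal has a neighborhood $Y$ in the product topology that is disjoint from its images under all these $\gamma$. Countably many such sets $Y$ cover almost all of $\Omega$. For each of them put
$$E_\tau=\sum_{\gamma\in\overline\Gamma:\ \Phi\circ\gamma\in Y}\tau\circ\gamma^{-1}.$$
The sets $\gamma B_\rho$ that occur in this sum are disjoint. The field $E_\tau$ depends $\overline\Gamma$-equivariantly on $\Phi$, so the components of $E_\tau(0)$ lie in $\mathcal M$ by step 3. Hence $F_i(E_{\tau_i})(0)\in\mathcal M$.

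Consider the $G$-invariant event that $\Phi\circ g\in Y$ for some $g\in G$. On this event $g$ is unique, and the variables $F_i(E_{\tau_i})(0)=F_i^g(\tau_i)(0)$ determine the coset $\Gamma g$. The signal $\Phi\circ g$ is a $G$-invariant function of $\Phi$, so it is $\mathcal F$-measurable too. As in (2.5), these data determine $f(\Phi)(0)$. Since countably many such events cover almost all of $\Omega$, we conclude that $f(\Phi)(0)\in\mathcal M$. ∎

## 4 Continuum signals

### 4.1 Continuum architectures

Now let $V=L^2(\mathbb R^\nu,\mathbb R^{d_V})$ and $U=L^2(\mathbb R^\nu,\mathbb R^{d_U})$, and let $B_\rho$ be the closed Euclidean ball. A *layer* now acts on continuous signals by
$$F(u)(x)=F_0\big(u(x+\cdot)|_{B_\rho}\big),$$
where $F_0$ is any continuous real function on $C(B_\rho,\mathbb R^m)$.

We assume that $\mathcal L$ contains a **smoothing filter** $Ku=k*u$, where $k$ is a continuous, compactly supported probability density with mean zero. It need not have any symmetry. We choose coordinates in which its covariance is the identity. The group of affine symmetries of $\mathcal L$ is then $\Gamma=\mathbb R^\nu\rtimes H$ with $H\subset\mathrm O(\nu)$.

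Networks start from the components of $K\Phi$, which are continuous and vanish at infinity. No information is lost in this step. The Fourier transform of $k$ is analytic and hence nonzero almost everywhere, so $K$ is injective on $L^2$. In all other respects, networks and limit points are defined as in Section 2.1.

### 4.2 Preliminary considerations

Fix signals $\Phi\ne0$ and $\Psi$, and regard them as defined on two disjoint copies $X_1,X_2$ of $\mathbb R^\nu$. Each scalar generalized network gives a continuous function on $X=X_1\sqcup X_2$. Write $z\sim z'$ if none of these functions separates $z$ from $z'$.

Let $\mathcal A$ be the algebra of continuous functions on $X$ that are constant on equivalence classes. By the Stone–Weierstrass theorem, $\mathcal A$ is the closure of the network outputs under locally uniform convergence. So it is preserved by the layers, applied in each copy. Let $\mathcal A_c$ consist of its compactly supported elements. For each $\delta>0$, it contains the function $w_\delta$ equal to $(|K\Phi|-\delta)_+$ on $X_1$ and to $(|K\Psi|-\delta)_+$ on $X_2$.

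In this subsection we assume that some point of $X_1$ is equivalent to some point of $X_2$. The following lemma takes the place of Lemmas 2.1 and 2.2. It is proved in Appendix A.

**Lemma 4.1.** *If $h$ is a continuous radial function and $u\in\mathcal A_c$, then $h*u\in\mathcal A$.*

**Lemma 4.2.**

1. *Let $x\in X_1$, $y\in X_2$ and $x\sim y$. Then every $z\in X_1$ is equivalent to some $z'\in X_2$ with $|z'-y|=|z-x|$. The same holds with the copies exchanged.*
2. *Let $w\in\mathcal A_c$ be nonnegative, and nonzero on $X_1$. Then $w$ is nonzero on $X_2$, and equivalent points have equal distances to the barycenters of $w$ in their respective copies.*

*Proof.* Let $w$ be as in part 2; for example, $w=w_\delta$ with small $\delta$. Lemma 4.1 with $h=1$ shows that $w$ has the same integral over both copies. With $h(s)=|s|^2$ it gives a function $Q\in\mathcal A$ equal to $|z-b_i|^2+\beta_i$ on $X_i$, where $b_i$ is the barycenter and $\beta_i$ is a constant.

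Suppose that part 1 fails for some $z$. By compactness there is a nonnegative $u\in\mathcal A$ with $u(z)>0$ that vanishes near the sphere of radius $|z-x|$ about $y$. Multiplying by a function of $Q$, we may assume that $u\in\mathcal A_c$. Take a nonnegative radial $h$ that is positive at this radius and is supported close to it. Then $h*u(x)>0=h*u(y)$, contradicting Lemma 4.1. The argument with the copies exchanged is the same.

By part 1, $Q$ has the same range on both copies. So $\beta_1=\beta_2$, which proves part 2. ∎

**Lemma 4.3.** *Let $\gamma:X_1\to X_2$ be an isometry with $z\sim\gamma z$ for all $z$. Suppose that $X_1$ contains arbitrarily large balls in which no two distinct points are equivalent. Then $\gamma\in\Gamma$ and $\Phi=\Psi\circ\gamma$.*

*Proof.* Let $F\in\mathcal L$, and let $u$ be the restriction to $X_1$ of a tuple of functions from $\mathcal A$. The restriction of this tuple to $X_2$ is $u\circ\gamma^{-1}$. Since $F$ preserves $\mathcal A$,
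$$F(u)=F(u\circ\gamma^{-1})\circ\gamma .$$
By the Stone–Weierstrass theorem, such $u$ approximate every continuous signal on any of the given balls. By locality, continuity and translation equivariance, the identity holds for all continuous $u$. So $\gamma\in\Gamma$. Finally, $K\Phi=(K\Psi)\circ\gamma=K(\Psi\circ\gamma)$, and $K$ is injective. ∎

### 4.3 The main result

We say that a layer or a map *preserves radial signals* if its output is radial whenever all its input channels are radial about the origin.

**Theorem 4.1.** *Let $\mathcal L$ be a continuum architecture that contains a smoothing filter.*

1. *Let $\nu=2$. If some layer does not preserve radial signals, the limit points of $\mathcal L$-networks are exactly the continuous $\Gamma$-equivariant maps. Otherwise they are exactly the continuous $\Gamma$-equivariant maps that preserve radial signals.*
2. *For every $\nu$ there is a dense open set $V_0\subset V$ such that every continuous $\Gamma$-equivariant map can be approximated, as in Definition 2.2, on every compact subset of $V_0$.*

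*Proof.* **Necessity** *(in part 1).* Continuity and equivariance follow as in Theorem 2.1, with $L^2$ norms on balls in place of values at sites. If $K$ preserves radial signals, then $k$ is radial, as we see by applying $K$ to a radial approximate identity. So if all layers preserve radial signals, then all networks do, and hence all limit points do.

**Sufficiency.** We proceed in three steps.

**1. Reduction to separation.** As in [1], we first convolve the output of $f$ with a narrow radial Gaussian. This changes $f$ arbitrarily little on a given compact set and preserves its assumed properties. It also makes $(\Phi,x)\mapsto f(\Phi)(x)$ continuous.

By the last paragraph of the proof of Theorem 2.1, it now suffices to show that $x\sim y$ implies $f(\Phi)(x)=f(\Psi)(y)$. Translation equivariance gives $f(0)=0$, so we may assume that $\Phi\ne0$.

**2. The plane.** Place the origin of each copy at the barycenter of one fixed nonzero $w_\delta$. By Lemma 4.2, equivalent points have equal norms. Choose equivalent points $z_0\in X_1$ and $z_0'\in X_2$ away from the origins, taking $(z_0,z_0')=(x,y)$ if $x\ne0$.

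Exactly two elements $g\in\mathrm O(2)$ send $z_0$ to $z_0'$. By Lemma 4.2, each $z\in X_1$ is equivalent to some $z'\in X_2$ with $|z'|=|z|$ and $|z'-z_0'|=|z-z_0|$. Hence $z\sim gz$ for one of these two elements. The two closed sets $\{z:z\sim gz\}$ cover the plane, so one of them has nonempty interior. Fix the corresponding $g$.

For $u\in\mathcal A_c$, the convolution of $u$ with a radial Gaussian is real analytic, and it belongs to $\mathcal A$ by Lemma 4.1. Its values at $z\in X_1$ and $gz\in X_2$ agree on an open set, and hence everywhere. Gaussian convolution is injective, so $u(z)=u(gz)$ everywhere. Cutting off by functions of $Q$ extends this to all $u\in\mathcal A$. Thus
$$gx=y,\qquad z\sim gz\quad\text{for all }z\in X_1 .$$

Apply this conclusion to the pair of signals $(\Phi,\Phi)$. It shows that the equivalence classes within $X_1$ are the orbits of a closed subgroup of $\mathrm O(2)$, namely the subgroup that preserves every class.

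If this subgroup is finite, then a ball of any given radius, placed far enough away in a generic direction, meets each orbit at most once. Lemma 4.3 and the equivariance of $f$ give $f(\Phi)(x)=f(\Psi)(y)$.

If the subgroup is infinite, then the classes are the circles about the origin. The restrictions of $\mathcal A$ to $X_1$ are then exactly the continuous radial functions, so all layers preserve radial signals. In particular $k$ is radial. By injectivity of $K$, the signals $\Phi$ and $\Psi$ are the same radial signal about their respective origins. In this case $f$ is assumed to preserve radial signals, and $|x|=|y|$. So again $f(\Phi)(x)=f(\Psi)(y)$.

**3. Any dimension.** Let $V_0$ be the set of $\Phi$ for which the barycenters of some $\nu+1$ nonzero functions $(|K\Phi|-\delta_i)_+$, $\delta_i>0$, are affinely independent. This set is open, because $K$ maps $V$ continuously into the continuous functions vanishing at infinity, with the supremum norm.

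To see that $V_0$ is dense, start with a nonzero compactly supported signal and one threshold. Add a distant bump so small that it is invisible at the thresholds chosen so far. At a new threshold low enough to detect the bump, the barycenter is an invertible affine function of the bump's position. We can thus place it outside the affine span of the earlier barycenters. Repeat this $\nu$ times.

Let $\Phi\in V_0$ and $x\sim y$. Let $b_i\in X_1$ and $b_i'\in X_2$ be the barycenters of $w_{\delta_i}$. By Lemma 4.2, $b_i\sim b_i'$, and so $|b_i-b_j|=|b_i'-b_j'|$. Let $\gamma$ be the isometry with $\gamma b_i=b_i'$.

A point is determined by its distances to the $b_i$. So, by Lemma 4.2, each $z\in X_1$ is equivalent to $\gamma z$ and to no other point besides itself. In particular $y=\gamma x$, and Lemma 4.3 completes the proof. ∎

The condition on radial signals is automatic when $H\supset\mathrm{SO}(2)$. So *every* SE(2)-equivariant architecture that contains a smoothing filter and a layer not commuting with reflections approximates all continuous SE(2)-equivariant maps. This answers the closing question of [1] for models built from local continuum layers. For example, it suffices to take a smooth radial $k$ and the single additional layer $\det(\nabla Ku_1,\nabla Ku_2)$.

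The exceptional case in part 1 does occur. With the same $K$, take instead the additional layer $\det(\nabla Ku_1,\nabla Ku_2)\,\partial_1Ku_3$. Then $H$ has only two elements, but this layer vanishes on radial inputs.

## 5 Discussion

For lattice architectures with a spanning filter, Theorem 2.1 reduces universality to a calculation of symmetries. When the layers have a common period, there are only finitely many candidate symmetries to check, modulo that period. Larger receptive fields, steerable features or attention cannot enlarge the set of limit points unless they reduce the symmetry group. In the setting of part 2 of Theorem 2.2, even the size needed to simulate a ReLU network depends on the architecture only through an additive polynomial term.

The proof also connects the two approaches to equivariance distinguished in [1]. An intrinsically equivariant network with a single filter can carry out symmetrization internally, using distant regions of the lattice to represent the group elements.

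Our constructions establish expressive power and are not training procedures. Reduction modulo large primes requires large weights and high precision. It would be useful to know how architectures with the same symmetry compare when the weights are bounded or the channels are noisy.

Several cases remain open. Causal filters are not spanning and are not covered. Section 4 treats exact continuum layers and does not analyze their discretization. For continuum signals in dimensions $\nu\ge3$, we have proved the principle only on a dense open set.

## A Proof of Lemma 4.1

Call a continuous function $h$ *admissible* if $h*\mathcal A_c\subset\mathcal A$. Admissible functions form a linear space that is closed under locally uniform limits. This space contains all convolution powers $k^{*n}$. By the Weierstrass theorem, it suffices to show that $|s|^{2j}$ is admissible for every $j\ge0$.

**1. Polynomial kernels.** The density $k$ is bounded, has all moments, and has mean zero and identity covariance. The Edgeworth expansion for densities [22, Theorem 19.2] therefore gives, for every $J$ and uniformly in $s$,
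$$n^{\nu/2}k^{*n}(s)=\sum_{l=0}^{2J}n^{-l/2}(q_l\varphi)(s/\sqrt n)+o(n^{-J}).$$
Here $\varphi$ is the standard Gaussian density, $q_0=1$, and $q_l$ is a polynomial with the parity of $l$. Taylor expansion then gives, uniformly on compact sets,
$$n^{\nu/2}k^{*n}(s)=\sum_{j=0}^Jn^{-j}p_j(s)+o(n^{-J}).$$
Each $p_j$ is a polynomial of degree $2j$. Its top-degree part comes from $l=0$ and is a nonzero multiple of $|s|^{2j}$. Subtracting the earlier terms, rescaling and letting $n\to\infty$, we find by induction that every $p_j$ is admissible.

Take $w_\delta$ nonzero on $X_1$. Since $p_0*w_\delta\in\mathcal A$ and the two copies contain equivalent points, $w_\delta$ has the same integral over both copies. So a multiple of $p_1*w_\delta$ is a function $Q\in\mathcal A$ that equals $|z|^2+\text{const}$ on each copy, for suitable choices of origin.

**2. A commutator.** Call a compactly supported signed measure $m$ admissible if $m*\mathcal A\subset\mathcal A$. Convolution with such a measure also preserves $\mathcal A_c$. For $h$ a polynomial or a compactly supported measure, put
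$$\{m,h\}=\sum_i(s_im)*(s_ih).$$
Regard $Q$ and the coordinates $z_i$ as multiplication operators. Direct calculation gives
$$[Q,h*]=2\sum_iz_i\,(s_ih)*{}-(|s|^2h)*,\qquad [z_i,m*]=(s_im)* .$$
Hence $[[Q,h*],m*]=2\{m,h\}*$. Multiplication by $Q$ preserves both $\mathcal A$ and $\mathcal A_c$. So $\{m,h\}$ is admissible whenever $m$ and $h$ are.

**3. Approximating the Laplacian.** Put $\widetilde m(a)=\int e^{-a\cdot s}\,dm(s)$. Then $m*p=\widetilde m(\partial)p$ for polynomials $p$. The transform of $s_im$ is $-\partial_i\widetilde m$, and the transform of $\{m,m\}$ is $|\nabla\widetilde m|^2$.

The admissible measure $m=2(k-\delta_0)$ has $\widetilde m=|a|^2+O(|a|^3)$. Suppose that an admissible $m$ satisfies
$$\widetilde m=|a|^2+r_j(a)+O(|a|^{j+1}),$$
with $r_j$ homogeneous of degree $j\ge3$. Then
$$|\nabla\widetilde m|^2-4\widetilde m=4(j-1)r_j+O(|a|^{j+1}).$$
So the admissible measure
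$$m-\frac{\{m,m\}-4m}{4(j-1)}$$
has transform $|a|^2+O(|a|^{j+1})$. By induction, for every $n$ there is an admissible $m$ with $\widetilde m=|a|^2+O(|a|^n)$.

**4. Homogeneous components.** Let $p$ be an admissible polynomial, and take such an $m$ with $n>\deg p+2$. Then
$$\{m,p\}=-2\sum_i\partial_i(s_ip)=-2(\nu p+s\cdot\nabla p).$$
So the space of admissible polynomials is invariant under the operator $s\cdot\nabla$. It therefore contains the homogeneous components of each of its elements. Applied to $p_j$, this shows that $|s|^{2j}$ is admissible. ∎
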